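# A Short Proof of the Lower Bound for Oblivious Routing with Random Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Oblivious routing in undirected graphs cannot achieve a constant competitive ratio for congestion, even when the demands are independent and their distribution is known. Hajiaghayi, Kleinberg, Leighton and Räcke constructed $n$-vertex graphs and demand distributions for which every oblivious scheme has ratio $\Omega(\frac{\log n}{\log\log n})$ with high probability.

We give a short proof of this result on a different family of graphs, which are series-parallel and have unit capacities. The proof consists of one average over edges, two elementary probability estimates, and an induction that concatenates edge-disjoint paths.

The same construction yields their $\Omega(\sqrt{\log n})$ bound for a single sink. It also yields their $\Omega(\frac{\log n}{\log\log n})$ bound for worst-case throughput, on diamond graphs in place of expanders.

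## 1 Introduction

An oblivious routing scheme commits to a route for each source-target pair without seeing the rest of the traffic. Its competitive ratio compares the resulting congestion with that of the best routing in hindsight. Against adversarial demands, the best ratio that can be guaranteed on undirected graphs is $\Theta(\log n)$.

One might hope for a constant ratio when the demands are independent random variables with known distributions. The main theorem of Hajiaghayi, Kleinberg, Leighton and Räcke [7] says that a ratio of $\Omega(\log n/\log\log n)$ can still be forced. The purpose of this paper is to give a simpler proof of that theorem.

**1.1 Related Work.** Valiant and Brebner [13] analyzed oblivious routing on the hypercube. For general undirected graphs, Räcke obtained first a polylogarithmic ratio [11] and then $O(\log n)$ [12]. Goranci et al. [3] recently showed that a single electrical routing achieves the latter bound. The matching lower bound, on grids, is due to Bartal and Leonardi [1] and Maggs et al. [10]. It uses correlated demands.

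The independent demand model is due to Hajiaghayi, Kim, Leighton and Räcke [5], who proved bounds of $O(\log^2 n)$ and $\Omega(\log n/\log\log n)$ for directed graphs. The only earlier proof of the undirected lower bound that we know is the one in [7], which attaches sources and sinks to a recursively subdivided grid. We retain two of its ideas. Random sources sit in the middle of nested pieces of the network, so that every level contributes a constant average load. And the optimum sends traffic through the pieces whose sources are inactive.

Our building blocks are the well-known diamond graphs. They were used by Imase and Waxman [8] for online Steiner trees and by Gupta et al. [4] for tree embeddings. The version with many parallel branches appears in work on flow-cut gaps [9, 2]. Closest to our setting, Hajiaghayi, Kleinberg and Leighton [6] proved an $\Omega(\log n/\log\log n)$ bound for semi-oblivious routing on series-parallel graphs, with adversarial demands.

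**1.2 Our Results.** Section 2 proves the main theorem of [7]: there are undirected unit-capacity graphs and independent demands for which every oblivious scheme, even a demand-dependent one, has ratio $\Omega(\log n/\log\log n)$ with high probability. We use series-parallel graphs instead of the augmented grids of [7], and the failure probability is $n^{-\omega(1)}$.

The main simplification is to choose the overloaded edge *before* the demands are drawn. The proof in [7] follows the random demands down the recursion. At every level it shows that many sub-grids are heavily loaded, so that one of them is likely to be active. We average once over all $k$ levels and find an edge on which just $k$ commodities place load $\Omega(k)$. These are all active with probability $k^{-O(k)}$. Our graph already has size $k^{\Theta(k)}$, so the standard device of taking independent copies makes this event almost certain somewhere, at only polynomial cost in size.

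The choice of graph removes the other technical steps. Flow cannot escape sideways from a branch of a diamond graph, so we need neither the essential columns of [7] nor its case analysis for escaping flow. Parallel branches share their terminals, so we need no crossbar routing to redistribute flow. No Chernoff bound is used.

Sections 3 and 4 derive the single-sink and throughput bounds of [7] from the same building blocks. The throughput bound in [7] holds on constant-degree expanders, and we do not recover that feature.

**1.3 Basic Definitions.** Graphs are undirected, and all edges have capacity $1$. A flow $f$ is a nonnegatively weighted collection of paths from a source to a target. Its value is the total weight, and $f(e)$ is the weight of the paths that use edge $e$. Given one flow for each commodity, the *load* of $e$ is the sum of their values $f(e)$. The *congestion* is the largest load.

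A (demand-dependent) *oblivious scheme* fixes a $u$–$v$ flow of value $d$ for every pair $(u,v)$ and every $d>0$, and uses it whenever $D_{uv}=d$. For a demand matrix $D$, let $\mathrm C_{\rm obl}(D)$ be the congestion of the scheme and $\mathrm C_{\rm opt}(D)$ the least possible congestion. Their quotient is the *competitive ratio* on $D$. A demand distribution is *independent* if the entries of $D$ are mutually independent. The scheme may depend on the distribution. We write $\log$ for the binary logarithm.

## 2 The general multicommodity case

Given an integer $\ell\ge2$, we define blocks and branches recursively. Each has a left and a right terminal, and its other vertices are called *inner*.

- A *$0$-block* is a single edge.
- An *$h$-branch* $B$ consists of two $h$-blocks in series, its left and right *halves*. Their common vertex is the *midpoint* $s_B$. The right terminal of $B$ is $t_B$.
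- An *$(h+1)$-block* consists of $\ell$ $h$-branches in parallel, that is, sharing both terminals. We call them its *main branches*.

By induction, an $h$-block has $(2\ell)^h$ edges, and its terminals are at distance $2^h$.

Fix integers $k\ge6$ and $\ell\ge k^3$, and put $q=\ell-k^2$. The graph $G$ consists of $\ell^{3k}$ copies of the $k$-block in parallel. It is simple and series-parallel. It has $\ell^{3k}(2\ell)^k$ edges and minimum degree $2$, so its number $n$ of vertices satisfies

$$2^k\le n\le \ell^{5k}. \tag{2.1}$$

For $0\le h<k$, each $h$-branch $B$ of $G$ is *active* with probability $\ell^{-2}$, independently of all other branches. An active $h$-branch has demand $q^h$ from $s_B$ to $t_B$. All other demands are zero. Different branches have different midpoints, so this demand distribution is independent.

**Theorem 2.1.** *Let $\ell=k^3$ and $k\to\infty$. For every oblivious scheme on $G$, with probability $1-n^{-\omega(1)}$ the demands above satisfy*

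$$\mathrm C_{\rm obl}(D)\ge\frac{\log n}{90\log\log n}\qquad\text{and}\qquad \mathrm C_{\rm opt}(D)\le1 .$$

We treat the oblivious scheme first and the optimum second. Both lemmas hold for every $\ell\ge k^3$.

**Lemma 2.1.** *Every oblivious scheme has $\mathrm C_{\rm obl}(D)\ge k/6$, except with probability at most $\exp(-n^{1/5})$.*

*Proof.* Let $f_B$ be the flow that the scheme uses for the $h$-branch $B$ when $B$ is active. This flow is fixed before the demands are drawn. Its target is not an inner vertex of $B$, and $B$ meets the rest of $G$ only at its terminals. So each path of $f_B$ crosses a half of $B$, and therefore uses at least $2^h$ edges of $B$. The average of $f_B(e)$ over the edges of $B$ is thus at least

$$\frac{2^hq^h}{2(2\ell)^h}=\frac12\Big(\frac q\ell\Big)^h\ge\frac12\Big(1-\frac1k\Big)^{k-1}>\frac16 .$$

For each of the $k$ values of $h$, the $h$-branches in a $k$-block partition its edges. Hence, by averaging, every $k$-block has an edge $e$ with

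$$\sum_{B\ni e}f_B(e)\ge k/6 .$$

Fix one such edge in each $k$-block. With probability $\ell^{-2k}$ the $k$ branches containing it are all active, and then its load is at least $k/6$. These events are independent for the $\ell^{3k}$ different $k$-blocks. The probability that none occurs is

$$(1-\ell^{-2k})^{\ell^{3k}}\le\exp(-\ell^k)\le\exp(-n^{1/5}).\qquad\square$$

Call an outcome *sparse* if no block has more than $k^2$ active main branches.

**Lemma 2.2.** *The outcome is sparse, except with probability at most $n^{1-k/5}$. For every sparse outcome, $\mathrm C_{\rm opt}(D)\le1$.*

*Proof.* At most $n$ blocks have main branches, since midpoints are distinct. By a union bound and (2.1), the outcome fails to be sparse with probability at most

$$n\binom{\ell}{k^2}\ell^{-2k^2}\le n\,\ell^{-k^2}\le n^{1-k/5}.$$

Now fix a sparse outcome. We prove the following by induction on $h$.

> Every $h$-block contains a family of edge-disjoint paths that consists of one path for each unit of demand of the branches contained in the block, and $q^h$ *spare* paths between its terminals.

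For $h=0$ the single edge is the spare path. In an $(h+1)$-block, take the families for both halves of each main branch $B$. If $B$ is active, the $q^h$ spare paths of its right half serve its demand. If $B$ is inactive, join the spare paths of its two halves in pairs, which gives $q^h$ paths between the terminals. At least $q$ main branches are inactive, so we obtain the required $q^{h+1}$ spare paths.

Taking $h=k$ routes all demands on edge-disjoint paths. $\square$

*Proof of Theorem 2.1.* By the two lemmas, $\mathrm C_{\rm obl}(D)\ge k/6$ and $\mathrm C_{\rm opt}(D)\le1$ hold together with probability $1-n^{-\omega(1)}$. For $\ell=k^3$, (2.1) gives $\log n\le15k\log k\le15k\log\log n$. $\square$

## 3 The single sink case

Take the construction of Section 2 with $\ell=2^kk^2$, and let $t$ be the common right terminal of the $k$-blocks. Branches become active as before, but an active $h$-branch $B$ now sends its demand $q^h$ from $s_B$ to $t$.

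**Theorem 3.1.** *Let $\ell=2^kk^2$ and $k\to\infty$. For every oblivious scheme on $G$, with probability $1-n^{-\omega(1)}$ these independent single-sink demands satisfy*

$$\mathrm C_{\rm obl}(D)\ge\tfrac1{20}\sqrt{\log n}\qquad\text{and}\qquad \mathrm C_{\rm opt}(D)\le2 .$$

Lemma 2.1 holds with the same proof, because $t$ is not an inner vertex of any branch. It remains to extend the routing of Lemma 2.2 to $t$. We use the fact, immediate by induction, that an $h$-block has $\ell^h$ edge-disjoint paths between its terminals.

**Lemma 3.1.** *For every sparse outcome, the single-sink demands can be routed with congestion at most $2$.*

*Proof.* First send the demand of each active branch $A$ to $t_A$. By Lemma 2.2 this costs congestion at most $1$.

The vertex $t_A$ is the midpoint of the smallest branch $B$ whose left half contains $A$, or is $t$ if there is no such branch. In the first case, forward the demand from $s_B$ to $t_B$, spreading it evenly over $\ell^h$ edge-disjoint paths in the right half of $B$, where $B$ is an $h$-branch. Repeat with $B$ in place of $A$ until the demand reaches $t$.

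Everything forwarded by an $h$-branch $B$ originates in branches contained in its left half. For $0\le j<h$, that half contains $(2\ell)^{h-j-1}$ $(j+1)$-blocks. Each has at most $k^2$ active main branches, with demand at most $\ell^j$ apiece. So the amount forwarded by $B$ is at most

$$\sum_{j=0}^{h-1}(2\ell)^{h-j-1}k^2\ell^j\le2^hk^2\ell^{h-1}=2^{h-k}\ell^h .$$

This adds at most $2^{h-k}$ to the load of an edge of $B$. An edge lies in one $h$-branch for each $h<k$, so forwarding adds less than $1$ in total. $\square$

*Proof of Theorem 3.1.* Combine Lemma 2.1, the probability bound in Lemma 2.2, and Lemma 3.1. Since $\ell\le4^k$, (2.1) gives $\log n\le10k^2$, and so $k/6\ge\sqrt{\log n}/20$. $\square$

## 4 A lower bound for throughput in diamond graphs

In this section demands are adversarial, and a scheme may reject part of them. The following is the measure introduced in [7].

**Definition 4.1 (Throughput ratio).** Let $\mathbf f=(f_{uv})$ consist of one unit flow for each pair of distinct vertices. A demand matrix $D$ is *feasible* if $\mathrm C_{\rm opt}(D)\le1$. The *throughput ratio* of $\mathbf f$ is the least $\tau$ such that every feasible $D$ has an *admitted part* $D'$, with $0\le D'\le D$ entrywise, that satisfies

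$$\sum_{u,v}D'_{uv}\ge\frac1\tau\sum_{u,v}D_{uv}\qquad\text{and}\qquad\sum_{u,v}D'_{uv}f_{uv}(e)\le1\ \text{ for every edge } e.$$

**Theorem 4.1.** *On a single $k$-block with $\ell=2$, every such $\mathbf f$ has throughput ratio $\Omega(\log n/\log\log n)$, where $n$ is the number of vertices.*

*Proof.* Here $2^k\le n\le4^k$. Let $\tau\ge1$ be the throughput ratio. For an $h$-branch $B$, put $w_B=2^h$, and let $f_B$ be the scheme's unit flow from $s_B$ to $t_B$. A single demand $w_B$ for this pair is feasible, so at least $w_B/\tau$ of it can be admitted. Hence $f_B(e)\le\tau/w_B$ for every edge $e$.

As in the Imase–Waxman argument [8], we place demands along one path $P$ between the terminals. Choose $P$ at random: to cross a block, it picks one of the two main branches by an independent fair coin and crosses both halves recursively. Then $P$ has $2^k$ edges and traverses $2^{k-1-h}$ $h$-branches for each $h<k$. The set $\mathcal B$ of traversed branches therefore satisfies $\sum_{B\in\mathcal B}w_B=k2^{k-1}$.

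Let $X_B=\sum_{e\in P\cap B}f_B(e)$. This sum has at most $2w_B$ terms, so $X_B\le2\tau$. Given that the $h$-branch $B$ is traversed, each of its edges lies on $P$ with probability $2^{-h}$. Also $\sum_{e\in B}f_B(e)\ge2^h$, since every path of $f_B$ crosses a half of $B$. Thus $\mathbb E[X_B\mid B\in\mathcal B]\ge1$, and we can fix $P$ so that

$$\sum_{B\in\mathcal B}w_BX_B\ge k2^{k-1}. \tag{4.1}$$

The demands $w_B/2$ from $s_B$ to $t_B$, for $B\in\mathcal B$, are feasible together. A $0$-branch uses its right half, which is an edge of $P$. An $h$-branch with $h\ge1$ uses the main branch of its right half that $P$ avoids, which contains $2^{h-1}$ edge-disjoint $s_B$–$t_B$ paths. These avoided branches are distinct, and each is maximal among the branches with no edge on $P$. So they are edge-disjoint from $P$ and from each other.

For $x>0$, let $W(x)$ be the sum of $w_B$ over those $B\in\mathcal B$ with $X_B\ge x$. Offer only the demands of these branches, which total $W(x)/2$. Every admitted unit places total load at least $x$ on the $2^k$ edges of $P$, so at most $2^k/x$ units are admitted. Hence $W(x)\le2^{k+1}\tau/x$. We also have $W(x)\le k2^{k-1}$. Using the second bound for $x\le1/2$ and the first for $x>1/2$, we get from (4.1)

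$$k2^{k-1}\le\int_0^{2\tau}W(x)\,dx\le k2^{k-2}+2^{k+1}\tau\ln(4\tau).$$

So $8\tau\ln(4\tau)\ge k$, which gives $\tau=\Omega(k/\log k)=\Omega(\log n/\log\log n)$. $\square$

## 5 Open problems

For a single sink and independent demands, Theorem 3.1 leaves a gap between $\Omega(\sqrt{\log n})$ and the general upper bound $O(\log n)$ of [12]. The loss arises in Lemma 3.1, where the bound on the forwarded load doubles with each level and we compensate by making $\ell$ exponential in $k$. Can another construction avoid this?

The graphs of Section 2 have vertices of large degree, as do the augmented grids of [7]. Is there an equally short proof on graphs of bounded degree with unit capacities?
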